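# What Distributions Can Feature Extractors Make Robust to Indiscriminate Poisoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suya, Zhang, Tian and Evans linked the poisoning robustness of linear learners to the ratio of class separability to constraint size, and proposed raising this ratio with better features. We determine the limits of that proposal over all feature extractors of a given width $N$, with no restriction on depth or computation. We first show that the best such ratio is exactly the poisoning budget at which an attacker gains full control of a convex linear learner. For Gaussian mixtures, we find the asymptotically exact tradeoff between this budget, the width, and the number of trusted examples used in pretraining. For general distributions of unknown orientation, we characterize the required width up to a polynomial factor in the input dimension. When the labels depend on a low-dimensional signal of scale $\gamma$, the characterization becomes exact: the best extractor is as good as an ideal low-pass filter of bandwidth $\frac2\pi\gamma\ln N$. A single extractor is asymptotically optimal for all such distributions.

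## 1 Introduction

A common way to build a classifier is to freeze a pretrained feature extractor and fit a linear model on its outputs. If the downstream data come from untrusted sources, an adversary can insert examples to raise the test error. This is an *indiscriminate poisoning attack*.

Suya et al. [1] found that linear learners resist known attacks on some datasets and fail badly on others. They related the difference to class separability, within-class variance, and the size of the set available to the attacker. They also observed that better pretrained features improve these quantities. They left open how to design such features, particularly when pretraining has no downstream data or only a few trusted examples.

An extractor that knows the downstream task can simply output the best classifier. The real question is what can be done while the task is still uncertain. We model this uncertainty by a prior over tasks, and ask which distributions the best extractor of width $N$ can protect. Throughout,

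$$\Lambda=\frac2\pi\ln N .$$

**Contributions.** We show that the largest separability-to-size ratio in feature space is an exact *takeover threshold*. Above it, the attacker can induce every classifier that the features express (Theorem 3.2). We then optimize this threshold over all extractors.

- For Gaussian mixtures in $\mathbb R^d$ with class means of norm about $\beta$, and $m$ trusted examples, the optimum is $(1+o(1))\frac{\beta}{\sqrt d}\,\mathbb E\sqrt{m\beta^2Z^2+\Lambda^2}$, where $Z$ is standard normal. We also bound the benefit of arbitrary pretraining data by its mutual information with the task (Section 4.1).
- For general distributions, the optimum is governed by the poisoning mass needed to make all harmonic moments of the two classes agree to precision about $N^{-1/2}$ (Section 4.2).
- Our main result evaluates the optimum for every distribution with a low-dimensional signal. In the limit, it is the best correlation between the label and a bounded function of bandwidth $\gamma\Lambda$ (Theorem 4.7). This also gives the exact optimal ratio of test error to poisoning budget for any pair of disjoint compact class supports (Corollary 4.8).

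**Related Work.** Steinhardt et al. [2] and Suya et al. [1] bound the poisoned loss for a given representation. Koh et al. [3] and Lu et al. [4] induce target models by cancelling gradients, and Talwar [5] derives robustness from first-order optimality. Theorem 3.2 uses both ideas. None of these works optimizes over representations.

The closest work is by Daniely, Linial and Shalev-Shwartz [6], on worst-case agnostic learning of halfspaces with margin $\gamma$. They show that a noise rate of $\gamma\,\mathrm{polylog}(1/\gamma)$ can defeat efficient kernel methods. For feature maps of polynomial dimension their rate is $\sqrt\gamma\,\mathrm{polylog}(1/\gamma)$. The algorithms of [7, 8] tolerate rates of order $\gamma\sqrt{\log(1/\gamma)}$ at constant error. We borrow from [6] the strategy of averaging over rotations and bounding the derivative of a univariate function. Our results give matching values for individual distributions, go beyond halfspaces, and account for pretraining.

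Approximating ridge functions through power series appears in [9, 10]. Theorem 4.4 adapts the relation between approximate rank and factorization norms [11]. Hidden-subspace models and moment matching are standard in statistical query lower bounds [12]. Lemma B.2 adapts classical interpolation proofs of Bernstein-type inequalities [13].

## 2 Preliminaries

Inputs lie in $\mathcal X$ and labels in $\{-1,+1\}$. An *extractor of width $N$* is any bounded measurable map $\phi:\mathcal X\to\mathbb R^N$. It defines scores $f_w=\langle w,\phi\rangle$, which form a vector space $V_\phi$. A bias is treated as a constant feature. We write $\|f\|_\infty=\sup_{\mathcal X}|f|$ and

$$\mathrm{Risk}(f;\mu)=\Pr_\mu[yf(x)<0]+\tfrac12\Pr_\mu[f(x)=0].$$

A *loss* is a convex function $\ell:\mathbb R\to\mathbb R$ that is differentiable at $0$ with $\ell'(0)<0$. This includes the hinge, logistic, squared and exponential losses.

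The Euclidean norm is $|\cdot|$. For measures, $\|\cdot\|$ is the total variation norm, equal to $1$ on probability measures. For matrices it is the operator norm. The letter $C$ denotes absolute constants, and $Z\sim\mathcal N(0,1)$.

**Threat Model.** We add a choice of features to the distributional setting of [1].

1. The victim knows a prior over clean distributions and chooses $\phi$, $\ell$ and $\lambda>0$.
2. A clean distribution $\mu_c$ is drawn. The attacker sees everything and chooses a distribution $\mu_p$ on $\mathcal X\times\{-1,+1\}$.
3. The victim outputs the score whose weight minimizes
$$J(w)=\mathbb E_{\mu_c}\ell(yf_w(x))+\epsilon\,\mathbb E_{\mu_p}\ell(yf_w(x))+\tfrac\lambda2|w|^2 .$$

Clipping and normalization can be absorbed into $\phi$. Discarding all training inputs outside a fixed set amounts to setting $\phi=0$ there during training.

## 3 Defining Optimal Feature Extractors

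**Definition 3.1 (Takeover Threshold).**

$$\epsilon^*(\phi,\mu)=\max\{\mathbb E_\mu[yf(x)]:\ f\in V_\phi,\ \|f\|_\infty\le1\}.$$

Given a prior over $\mu$, the *optimal threshold* is $\mathrm{Opt}_N=\sup_\phi\mathbb E\,\epsilon^*(\phi,\mu)$, where $\phi$ ranges over extractors of width $N$.

The following theorem, proven in Appendix A, explains the name.

**Theorem 3.2.** *Fix $\phi,\ell,\lambda,\mu_c$, and write $\epsilon^*=\epsilon^*(\phi,\mu_c)$.*

1. *If $\epsilon>\epsilon^*$, then for every $f\in V_\phi$ some finitely supported $\mu_p$ makes the victim output a positive multiple of $f$.*
2. *If $\epsilon<\epsilon^*$, there is an $f\in V_\phi$ for which no attack does so.*
3. *For the hinge loss, every attack and every $v\in\mathbb R^N$, the output has risk at most*
$$\mathbb E_{\mu_c}(1-yf_v(x))_++\epsilon\|f_v\|_\infty+\sqrt{2\lambda(1+\epsilon)}\,|v| .$$

**Remark 3.3.** Above the threshold, the attacker can reverse the clean classifier, turning an error of $e$ into $1-e$. Below it, part 3 bounds the error of a weakly regularized SVM by $1-(\epsilon^*-\epsilon)+O(\sqrt\lambda)$.

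Suppose the classes are balanced and $V_\phi$ contains the constants. In the notation of [1], $|\mathbb E[yf_w]|=\mathrm{Sep}_w/2$ and $\min_b\|f_w+b\|_\infty=\mathrm{Size}_w/2$. Hence $\epsilon^*=\max_w\mathrm{Sep}_w/\mathrm{Size}_w$, computed in feature space.

## 4 Characterizing Optimal Feature Extractors

We start with Gaussian mixtures, where pretraining can be modeled explicitly, and then turn to general distributions. The proofs are in Appendix B.

### 4.1 Gaussian Mixtures

Let $\mathcal X=\mathbb R^d$. Under $\mu_\theta$, the label $y$ is uniform and $x\sim\mathcal N(y\theta,I)$. The prior is $\theta\sim\mathcal N(\theta_0,\gamma^2I)$. Here $\theta_0$ is what pretraining has learned about the task, and $\gamma>0$ measures the remaining uncertainty.

**Theorem 4.1.** *Let $\mathcal E=\mathbb E\sqrt{|\theta_0|^2Z^2+\gamma^2\Lambda^2}$.*

1. *Every extractor of width $N$ satisfies $\mathbb E\,\epsilon^*(\phi,\mu_\theta)\le\mathcal E+4\gamma$. Moreover, for all $t\ge0$,*
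$$\Pr[\epsilon^*(\phi,\mu_\theta)>\mathcal E+(4+t)\gamma]\le e^{-t^2/2}.$$
2. *If $N\to\infty$, $\ln N=o(\sqrt d)$ and $\mathcal E\to0$, then some extractor has $\epsilon^*(\phi,\mu_\theta)\ge(1-o(1))\mathcal E$ with probability tending to one. Thus $\mathrm{Opt}_N=(1+o(1))\mathcal E$.*

**Corollary 4.2.** *Let $\theta\sim\mathcal N(0,\frac{\beta^2}{d}I)$ with $\beta>0$ fixed.*

1. *Suppose the extractor may depend on $m=o(d)$ clean labeled examples, with $N\to\infty$ and $\ln N=o(\sqrt d)$. The best expected threshold is*
$$(1+o(1))\,\frac{\beta}{\sqrt d}\;\mathbb E\sqrt{m\beta^2Z^2+\Lambda^2}.$$
2. *Suppose the extractor depends on arbitrary pretraining data having mutual information $\mathcal I$ with $\theta$, in nats. For all $d$ and $N$, its expected threshold is at most*
$$\frac{\beta}{\sqrt d}\Big(\Lambda+4+\sqrt{2\mathcal I}\Big).$$

**Remark 4.3.** The whole benefit of width $N$ is comparable to that of $(\ln N)^2/\beta^2$ trusted examples. For a numerical illustration, take $d=224\cdot224\cdot3$ and $\beta=3$, so the Bayes error is about $0.13\%$. Without task information, the expected threshold is below $7\%$ for every extractor of width $2048$. It is below $14\%$ for every extractor of width $10^9$.

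### 4.2 General Distributions

From now on inputs are normalized, so $\mathcal X=S^{d-1}$ with $d\ge3$. Fix any labeled distribution $\mu$. The clean distribution is its image $R\mu$ under a uniformly random orthogonal matrix $R$. The victim knows $\mu$ but not $R$.

Let $P_j$ be the degree-$j$ Gegenbauer polynomial of the sphere, normalized by $P_j(1)=1$. The size of the largest harmonic moment of a signed measure $\nu$ is

$$\|\nu\|_{\rm mom}=\sup_{j\ge0}\Big(\iint P_j(\langle x,x'\rangle)\,d\nu(x)\,d\nu(x')\Big)^{1/2}.$$

Let $\bar\mu(A)=\mathbb E_\mu[y\mathbf 1\{x\in A\}]$ be the signed difference between the classes, and define

$$\mathrm{Cost}_\mu(\eta)=\inf\{\|\nu\|:\ \|\bar\mu+\nu\|_{\rm mom}\le\eta\}.$$

This is the poisoning mass needed to make all harmonic moments of the classes agree to precision $\eta$. The sign of $\nu$ gives the labels of the poisoning points.

For $L\ge1$, call $\mu$ *$L$-stable* if $\|R\mu-\mu\|\le L\|R-I\|$ for every orthogonal $R$. Any distribution becomes $L$-stable after adding $\mathcal N(0,L^{-2}I)$ noise and renormalizing.

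**Theorem 4.4.** *For every $\mu$, $N$ and $\delta\in(0,1)$,*

$$\mathrm{Opt}_N\le\mathrm{Cost}_\mu\big(\delta/\sqrt N\big)+\delta .$$

*If $\mu$ is $L$-stable and $A=Cd\,\delta^{-1}\sqrt{\ln(6L/\delta)}$, then also*

$$\mathrm{Opt}_N\ge\mathrm{Cost}_\mu\big(A/\sqrt N\big)-\delta .$$

**Remark 4.5.** Suppose budget $\epsilon$ can reduce the moment gap to $\eta$ and no further. Then the width needed for threshold $\epsilon$ is $\eta^{-2}$, up to a factor polynomial in $d,1/\delta,\ln L$ and a change of $O(\delta)$ in the threshold. Since $L$ enters logarithmically, exponentially small noise suffices for stability.

### 4.3 Distributions with a Low-Dimensional Signal

Fix $r\ge1$ and any distribution $\kappa$ of pairs $(s,y)\in\mathbb R^r\times\{-1,+1\}$. Let $U\in\mathbb R^{d\times r}$ have orthonormal columns. The distribution $\mu_U$ draws $(s,y)\sim\kappa$ and sets

$$x=\gamma Us+\sqrt{1-\gamma^2|s|^2}\;\zeta ,$$

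where $\zeta$ is a uniform unit vector orthogonal to the columns of $U$. If $\gamma|s|>1$, we replace $s$ by $0$. The prior on $U$ is uniform.

For $\gamma=1/\sqrt d$, the vector $\sqrt d\,x$ consists of the signal $s$ in a hidden subspace and nearly standard Gaussian noise elsewhere. The choice of $\kappa$ covers mixtures with any number of components, intersections of halfspaces, XOR patterns and arbitrary label noise.

**Definition 4.6 (Band-Limited Separability).** Let $\mathcal B_\Omega$ be the set of continuous $g:\mathbb R^r\to[-1,1]$ whose distributional Fourier transform is supported in $\{|\omega|\le\Omega\}$. Our convention is that $e^{i\langle\omega,s\rangle}$ has frequency $\omega$. Define

$$D_\Omega(\kappa)=\sup_{g\in\mathcal B_\Omega}\mathbb E_\kappa[y\,g(s)].$$

We let $d\to\infty$ with

$$\ln d=o(\ln N),\qquad \ln N=o(d),\qquad \gamma\Lambda\to\Omega\in(0,\infty).\tag{1}$$

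**Theorem 4.7 (Main Theorem).** *There are extractors $\phi_{d,N}$ of width $N$, depending only on $d$ and $N$, such that the following holds under (1) for every $r$ and $\kappa$.*

1. *Uniformly over $U$, we have $\epsilon^*(\phi_{d,N},\mu_U)\ge D_\Omega(\kappa)-o(1)$.*
2. *Every sequence of extractors $\phi$ of width $N$ satisfies $\epsilon^*(\phi,\mu_U)\le D_\Omega(\kappa)+o(1)$ with probability tending to one.*

*In particular, $\mathrm{Opt}_N\to D_\Omega(\kappa)$.*

The theorem also has an exact form in terms of test error. Let $S_{+1},S_{-1}\subset\mathbb R^r$ be disjoint nonempty compact sets. Say that a sequence of victims $(\phi,\ell,\lambda)$ has *amplification at most $a$* if

$$\limsup_{d\to\infty}\ \sup_{U,\ \mu_p}\ \mathrm{Risk}(\text{output};\mu_U)\le a\epsilon$$

for every $\epsilon\ge0$ and every $\kappa$ supported on $\{(s,y):s\in S_y\}$.

**Corollary 4.8.** *Under (1), the least amplification over all extractors of width $N$, all losses and all $\lambda>0$ is exactly $1/M_\Omega$, where*

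$$M_\Omega=\max_{g\in\mathcal B_\Omega}\ \min_{y,\ s\in S_y}y\,g(s).$$

*An SVM on $\phi_{d,N}$ attains it.*

**Remark 4.9.** Suya et al. call an attack effective if it adds more than $\epsilon$ to the error. By Corollary 4.8, a victim with vanishing clean error can make all attacks asymptotically ineffective if and only if $M_\Omega=1$. That is, some $g\in\mathcal B_\Omega$ must equal the label on both supports.

These quantities can have closed forms. Take independent uniform signs $\sigma_1,\dots,\sigma_k$, and set $s=\frac1k\sum\sigma_i$ and $y=\prod\sigma_i$. This gives $k+1$ clusters with alternating labels, for which

$$D_\Omega(\kappa)=\sin^k\big(\min\{\Omega/k,\ \pi/2\}\big).\tag{2}$$

For the two clusters $S_{\pm1}=\{\pm1\}$, the optimal amplification is $1/\sin(\min\{\Omega,\pi/2\})$. Attacks can therefore be made ineffective exactly when $\lim\gamma\ln N\ge\pi^2/4$.

## 5 Discussion on Implications

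**Better features need task knowledge.** In the Gaussian model, the threshold grows logarithmically with width and as a square root with the number of trusted examples. A threshold that does not vanish with the dimension requires width $e^{c\sqrt d}$ or at least $cd$ nats of task information, for some $c>0$. This suggests that the gains observed in [1] come mainly from what the extractors know about the task.

**Adaptive defenses can do more.** On the same Gaussian mixtures, robust mean estimation applied to $yx$ tolerates a constant poisoning ratio in polynomial time [14]. It filters using the poisoned data themselves. No task-independent extractor of polynomial width, followed by a convex linear learner, can match this.

## 6 Limitations

Our results concern population training, and we give no finite-sample rates or experiments. We determine takeover thresholds and worst-case amplification, but not the whole error curve below the threshold. A large threshold alone does not imply high clean accuracy, although Corollary 4.8 requires both. The takeover attack may produce weights of small norm, which a victim could notice. Our extractors are existence results, and our priors are idealized. Non-convex learners and label-dependent filters are outside the model.

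## A Proof of Theorem 3.2

The minimizer of $J$ is unique and lies in the span of $\phi(\mathcal X)$. We may therefore assume that this span is $\mathbb R^N$. Then there is $c>0$ with $\|f_v\|_\infty\ge c$ for all unit $v$.

**Part 1.** Write $f=f_w$, and let $\ell'$ be the right derivative. For $\tau\ge0$, put

$$z_\tau(x,y)=\frac{\ell'(\tau yf(x))}{\ell'(0)}\,y\phi(x),\qquad m_\tau=\mathbb E_{\mu_c}z_\tau+\frac{\lambda\tau w}{\ell'(0)}.$$

For every unit $v$,

$$\epsilon\sup_{x,y}\langle v,z_0(x,y)\rangle+\langle v,m_0\rangle\ge(\epsilon-\epsilon^*)c>0 .$$

Since $\ell'$ is continuous at $0$, we have $z_\tau\to z_0$ uniformly and $m_\tau\to m_0$. For small $\tau>0$, every unit $v$ therefore satisfies $\langle v,-m_\tau/\epsilon\rangle<\sup\langle v,z_\tau\rangle$.

By separation, $-m_\tau/\epsilon$ lies in the convex hull of the values of $z_\tau$. So some finitely supported $\mu_p$ has $m_\tau+\epsilon\mathbb E_{\mu_p}z_\tau=0$. Multiplying by $\ell'(0)$ gives $0\in\partial J(\tau w)$, and the output is $\tau f$.

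**Part 2.** The output $f_w$ satisfies $J(w)\le J(0)$. Together with $\ell(t)\ge\ell(0)+\ell'(0)t$, this gives $\mathbb E_{\mu_c}[yf_w]\ge-\epsilon\|f_w\|_\infty$. If $f^*$ attains $\epsilon^*>\epsilon$, no positive multiple of $-f^*$ satisfies this inequality.

**Part 3.** At the minimizer $w$, the directional derivative of $J$ along $v$ is nonnegative. Its terms are bounded as follows.

- A clean point with $yf_w<1$ contributes $-yf_v\le-1+(1-yf_v)_+$.
- Any other clean point contributes at most $(-yf_v)_+\le(1-yf_v)_+$.
- A poisoning point contributes at most $\|f_v\|_\infty$.
- The regularizer contributes at most $\sqrt{2\lambda(1+\epsilon)}|v|$, because $\frac\lambda2|w|^2\le J(0)=1+\epsilon$.

Summing bounds $\Pr_{\mu_c}[yf_w<1]$, and hence the risk. ∎

## B Proofs of Main Results in Section 4

We use four lemmas, proven in Appendix C. All distances to $V_\phi$ are in the uniform norm. Maximizers in Definition 3.1 are chosen measurably, for example by taking the one with least weight norm.

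**Lemma B.1.** *Let $f_\omega$ be a random element of a space of bounded measurable functions of dimension at most $N$, with $\|f_\omega\|_\infty\le1$. For any probability measure $Q$ on the domain, we can write $f_\omega=\sum_i a_i(\omega)b_i$ outside a fixed $Q$-null set. The $b_i$ are orthonormal in $L^2(Q)$, and $\sum_i\|a_i\|_{L^2}\le\sqrt N$.*

**Lemma B.2.** *Let $h$ be holomorphic on $|\mathrm{Im}\,z|<\pi/4$, with $|h|\le\sqrt N$ there and $|h|\le1$ on $\mathbb R$. For real $t,p$ and $q>0$,*

$$|p\,h(t)+q\,h'(t)|\le\sqrt{p^2+q^2\Lambda^2}+2.4\,q .$$

**Lemma B.3.** *Let $\Psi$ map $\mathcal X$ measurably into the unit ball of a Hilbert space, and let $w_1,\dots,w_M$ have norm at most $B$. For some extractor $\phi$ of width $N$, each $\langle w_i,\Psi(\cdot)\rangle$ is within $CB\sqrt{\ln(2M)/N}$ of $V_\phi$.*

For $\delta\in(0,\frac12)$, define $\alpha_\delta(t)=(1+\delta)\,\mathrm{artanh}\big(t/(1+\delta)\big)$.

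**Lemma B.4.** *For all $d\ge1$ and $N\ge2$, there is an extractor $\phi_{d,N}$ of width $N$ on the unit ball of $\mathbb R^d$ with the following property. For every $\delta\in(0,\frac12)$, unit vector $u$ and $0\le k\le(1-\delta)\Lambda$, the functions*

$$\cos\big(k\alpha_\delta(\langle u,x\rangle)\big)\quad\text{and}\quad\sin\big(k\alpha_\delta(\langle u,x\rangle)\big)$$

*are within $C\delta^{-2}\sqrt{d\ln N}\,N^{-\delta^2/2}$ of $V_{\phi_{d,N}}$.*

### B.1 Proof of Theorem 4.1

We have $\|\mu_\theta-\mu_{\theta'}\|\le|\theta-\theta'|$, so $\epsilon^*(\phi,\mu_\theta)$ is $1$-Lipschitz in $\theta$. Write $\theta_0=be$ with $b\ge0$ and $|e|=1$.

**Upper bound.** Removing the component of $\theta-\theta_0$ along $e$ changes the expected threshold by at most $\gamma$. We may thus take $\theta=be+\gamma u$, with $u$ standard Gaussian on $e^\perp$. Let $f_u$ attain the threshold for this $\theta$.

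Let $\xi$ be an independent standard Gaussian on $e^\perp$. For $z\in\mathbb R$ and $|t|<1$, define

$$G_z(t)=\mathbb E\,f_u\Big(ze+\sqrt{1+\gamma^2}\,\big(tu+\sqrt{1-t^2}\,\xi\big)\Big).$$

The marginal law of the input does not depend on $t$. Apply Lemma B.1 with this law, and view the $b_i$ as functions of a standard Gaussian vector. Mehler's formula states that

$$\mathbb E\big[a_i(u)\,b_i(tu+\sqrt{1-t^2}\,\xi)\big]=\sum_{j\ge0}t^j\langle\Pi_ja_i,\Pi_jb_i\rangle ,$$

where $\Pi_j$ projects onto Hermite degree $j$. By Cauchy–Schwarz, $G_z(t)=\sum_jc_jt^j$ with $\sum_j|c_j|\le\sqrt N$. Also $|G_z|\le1$ on $(-1,1)$.

The map $\tanh$ sends the strip of half-width $\pi/4$ onto the unit disc. Hence Lemma B.2 applies to $h_z=G_z\circ\tanh$.

Put $a=\mathrm{arsinh}\,\gamma\le\gamma$, so that $\tanh a=\gamma/\sqrt{1+\gamma^2}$. With $\varphi$ the standard normal density, let

$$F(\tau)=\int h_z(\tau a)\,\varphi(z-\tau b)\,dz .$$

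The expected threshold equals $\frac12(F(1)-F(-1))$. By Lemma B.2,

$$F'(\tau)=\int\big[b(z-\tau b)\,h_z(\tau a)+a\,h_z'(\tau a)\big]\varphi(z-\tau b)\,dz\le\mathcal E+2.4\gamma .$$

Adding the initial $\gamma$ proves the bound on the expectation. Gaussian concentration for Lipschitz functions then gives

$$\mathbb E\exp\big(v(\epsilon^*-\mathcal E-4\gamma)\big)\le e^{v^2\gamma^2/2}\qquad(v\ge0),\tag{3}$$

which implies the tail bound.

**Lower bound.** Fix $\delta\in(0,\frac12)$, and set

$$k=(1-\delta)\tfrac2\pi\ln\lfloor N/2\rfloor,\qquad n=\min\{d-1,\lceil\ln^3N\rceil\}.$$

The assumptions imply that $b$, $\gamma$, $k\gamma$ and $k/\sqrt n$ tend to zero, and that $\mathcal E$ has the order of $b+k\gamma$.

Let $z=\langle e,x\rangle$. Let $x'$ be the projection of $x$ onto a fixed $n$-dimensional subspace of $e^\perp$, and put $\bar x=x'/\max\{|x'|,\sqrt n\}$. With $\psi(z)=\arctan(bz/(k\gamma))$, use the extractor

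$$\phi(x)=\big(\sin\psi(z)\,\phi_{n,\lfloor N/2\rfloor}(\bar x),\ \ \cos\psi(z)\,\phi_{n,\lfloor N/2\rfloor}(\bar x)\big).$$

Let $\theta_e$ and $\theta'$ be the corresponding components of $\theta$. With probability tending to one,

$$\theta_e=b+o(k\gamma),\qquad |\theta'|=(1+o(1))\gamma\sqrt n .$$

Fix such a $\theta$, and define

$$u=\theta'/|\theta'|,\qquad W(x')=k\alpha_\delta(\langle u,\bar x\rangle),\qquad H(x)=\sin\big(\psi(z)+W(x')\big).$$

The function $H$ is odd, so $\mathbb E[yH]=\mathbb E[H\mid y=1]$. Given $y=1$, the variables $z$ and $x'$ are independent. We estimate their contributions separately.

The function $W$ is Lipschitz with constant $O_\delta(k/\sqrt n)$. Consider $x'=\tau u+\xi$, with $\xi$ standard Gaussian and $0\le\tau\le|\theta'|$. Uniformly in $\tau$, we have $|x'|/\sqrt n\to1$ and $k\langle u,x'\rangle/\sqrt n\to0$ in probability. Consequently $W\to0$ and $\frac{\sqrt n}{k}\partial_uW\to1$ in probability.

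At $\tau=0$, oddness gives $\mathbb E\sin W=0$. Integrating the derivative up to $\tau=|\theta'|$ and using bounded convergence gives

$$\mathbb E\sin W=(1+o(1))k\gamma,\qquad \mathbb E\cos W=1-o(1).$$

Taylor expansion of the Gaussian density in $L^1$ gives, uniformly over odd $\psi$,

$$\mathbb E\sin\psi(Z+\theta_e)=\theta_e\,\mathbb E[Z\sin\psi(Z)]+O(\theta_e^2),$$

$$\mathbb E\cos\psi(Z+\theta_e)=\mathbb E\cos\psi(Z)+O(|\theta_e|).$$

By the addition formula and the choice of $\psi$,

$$\mathbb E[yH]=\mathbb E\big[bZ\sin\psi(Z)+k\gamma\cos\psi(Z)\big]+o(\mathcal E)=\mathbb E\sqrt{b^2Z^2+k^2\gamma^2}+o(\mathcal E).$$

For large $N$, Lemma B.4 supplies $f\in V_\phi$ with $\|f-H\|_\infty\le N^{-\delta^2/3}$. The difference depends only on $(z,x')$. The total variation bound in those coordinates gives

$$|\mathbb E[y(f-H)]|\le N^{-\delta^2/3}(|\theta_e|+|\theta'|)=o(\mathcal E).$$

Thus $\epsilon^*\ge(1-\delta-o(1))\mathcal E$. Let $\delta$ tend to zero slowly. Since $\gamma=o(\mathcal E)$, the two bounds match. ∎

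### B.2 Proof of Corollary 4.2

Put $\gamma=\beta/\sqrt d$. Given $m$ examples, the posterior is Gaussian with covariance $\frac{\gamma^2}{1+m\gamma^2}I$. Its mean $\theta_0$ has distribution $\mathcal N(0,\frac{m\gamma^4}{1+m\gamma^2}I)$.

We have $m\gamma^2\to0$. For $m\ge1$, the ratio $|\theta_0|/(\gamma\beta\sqrt m)$ tends to $1$ in $L^1$, and for $m=0$ we have $\theta_0=0$. Applying Theorem 4.1 to the posterior proves part 1.

For part 2 we follow the argument of [15]. Inequality (3), with $\mathcal E=\gamma\Lambda$, holds when $\theta$ and the pretraining data are drawn independently. The Donsker–Varadhan inequality then gives, under their joint law,

$$v\,\mathbb E[\epsilon^*-\gamma(\Lambda+4)]\le\mathcal I+v^2\gamma^2/2 .$$

Optimize over $v>0$. ∎

### B.3 Proof of Theorem 4.4

Let $n_j$ be the dimension of the space of degree-$j$ spherical harmonics. Let $\Psi_j(x)$ list an orthonormal basis of this space, divided by $\sqrt{n_j}$. The addition theorem [16] gives $\langle\Psi_j(x),\Psi_j(x')\rangle=P_j(\langle x,x'\rangle)$. Hence $|\Psi_j(x)|=1$ and $\|\nu\|_{\rm mom}=\sup_j|\int\Psi_j\,d\nu|$.

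The orthogonal group acts on these spaces by inequivalent irreducible orthogonal representations.

**Upper bound.** Suppose $\nu'=\bar\mu+\nu$ has $\|\nu'\|_{\rm mom}\le\eta$. Define $(Tb)(R)=\int b(Rx)\,d\nu'(x)$. For a finite sum $b=\sum_j\langle v_j,\Psi_j\rangle$, Schur orthogonality gives

$$\|Tb\|_{L^2}^2=\sum_j\frac{|v_j|^2}{n_j}\Big|\int\Psi_j\,d\nu'\Big|^2\le\eta^2\|b\|_{L^2}^2 .$$

Minkowski's inequality shows that $T$ is bounded on $L^2$, so this estimate extends to all $b\in L^2$.

Let $f_R$ attain $\epsilon^*(\phi,R\mu)$. Apply Lemma B.1 with the uniform measure, which is the law of $Rx$ for each $x$. Then

$$\mathbb E\,\epsilon^*=\mathbb E\int f_R(Rx)\,d\bar\mu(x)\le\|\nu\|+\sum_i\langle a_i,Tb_i\rangle\le\|\nu\|+\eta\sqrt N .$$

Take $\eta=\delta/\sqrt N$ and the infimum over $\nu$.

**Lower bound.** Let $\eta=A/\sqrt N$. We may assume $\mathrm{Cost}_\mu(\eta)>0$. Fix $0\le\epsilon<\mathrm{Cost}_\mu(\eta)$.

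In $\prod_j\mathbb R^{n_j}$ with the product topology, consider the moment sequences of $\bar\mu+\nu$ for $\|\nu\|\le\epsilon$. They form a convex set, which is compact by weak-* compactness. This set is disjoint from the product of the closed balls of radius $\eta$.

Strict separation gives a finite sum $g=\sum_j\langle w_j,\Psi_j\rangle$ with

$$\int g\,d\bar\mu-\epsilon\|g\|_\infty>\eta\sum_j|w_j| .$$

Normalize so that $\|g\|_\infty=1$. Then $\int g\,d\bar\mu>\epsilon$ and $B:=\sum_j|w_j|\le1/\eta$.

Set $\Psi=\bigoplus_j\sqrt{|w_j|/B}\;\Psi_j$, which has norm one. Each rotated function $g(R^{-1}x)$ equals $\langle w_R,\Psi(x)\rangle$ for some $w_R$ of norm $B$.

Take a $\delta/(2L)$-net of the orthogonal group with at most $(6L/\delta)^{d^2}$ elements. By Lemma B.3 and the choice of $A$, one extractor approximates $g(R^{-1}\cdot)$ within $\delta/4$ for every $R$ in the net.

For an arbitrary $R$, use the nearest element of the net. Stability gives $f\in V_\phi$ with $\|f\|_\infty\le1+\delta/4$ and $\mathbb E_{R\mu}[yf]\ge\epsilon-3\delta/4$. Since $\epsilon^*\le1$, it follows that $\epsilon^*(\phi,R\mu)\ge\epsilon-\delta$. ∎

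### B.4 Proof of Theorem 4.7

Note that (1) implies $\gamma\to0$.

**Step 1: $\phi_{d,N}$ represents band-limited functions.** Fix $g\in\mathcal B_\Omega$ and $\delta\in(0,\frac12)$. Choose a Schwartz function $\chi\in\mathcal B_\Omega$ with $\chi(0)=1$, and put

$$g_\delta(s)=g((1-2\delta)s)\,\chi(\delta s).$$

Then $g_\delta$ is integrable and belongs to $\mathcal B_{(1-\delta)\Omega}$. As $\delta\to0$, it converges to $g$ locally uniformly.

Fourier inversion in polar coordinates gives $g_\delta(s)=\mathbb E_e\,q_e(\langle e,s\rangle)$, where $e$ is uniform on $S^{r-1}$ and

$$q_e(t)=\int_0^{(1-\delta)\Omega}\big(a_e(\omega)\cos\omega t+b_e(\omega)\sin\omega t\big)\,d\omega .$$

The coefficients are real, bounded and jointly continuous. Each $q_e$ is Lipschitz, and it vanishes at infinity by the Riemann–Lebesgue lemma.

Write $\alpha=\alpha_{\delta/2}$. For large $d$, all frequencies $\omega/\gamma$ are at most $(1-\delta/2)\Lambda$. Lemma B.4 and $\ln d=o(\ln N)$ show that

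$$x\mapsto\mathbb E_e\,q_e\big(\alpha(\langle Ue,x\rangle)/\gamma\big)$$

is within $o(1)$ of $V_{\phi_{d,N}}$, uniformly in $U$.

We next remove $\alpha$. For each $e$, we claim that

$$\sup_{|t|\le1}\big|q_e(\alpha(t)/\gamma)-q_e(t/\gamma)\big|\to0 .$$

Choose $T$ so that $q_e$ is small outside $(-T,T)$. If $|t|\ge T\gamma$, both terms are small because $|\alpha(t)|\ge|t|$. Otherwise their arguments differ by $O(T^3\gamma^2)$. This proves the claim.

Dominated convergence in $e$ now yields

$$\sup_U\ \mathrm{dist}\big(g_\delta(U^\top\cdot/\gamma),\ V_{\phi_{d,N}}\big)\to0 .\tag{4}$$

Under $\mu_U$, we have $U^\top x/\gamma=s$ with probability tending to one. Hence $\liminf_d\inf_U\epsilon^*\ge\mathbb E_\kappa[yg_\delta(s)]$. Letting $\delta\to0$ and taking the supremum over $g$ proves part 1.

**Step 2: averaged scores have holomorphic approximations.** Take any sequence of extractors of width $N$, and let $f_U$ attain $\epsilon^*(\phi,\mu_U)$. For $|t|\le1$, set

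$$G(t)=\mathbb E_{U,\zeta}\,f_U\big(Ut+\sqrt{1-|t|^2}\,\zeta\big).$$

Let $g_d(s)=G(\gamma s)$ if $\gamma|s|\le1$, and $g_d(s)=G(0)$ otherwise. Then $|g_d|\le1$ and $\mathbb E_U\epsilon^*=\mathbb E_\kappa[yg_d(s)]$.

Fix a line $s_0+\mathbb Re$, with $|e|=1$ and $s_0\perp e$. For large $d$, put $\rho=\sqrt{1-\gamma^2|s_0|^2}$. Condition on the restriction of $U$ to $e^\perp$. Then $u=Ue$ is uniform on the unit sphere of a space of dimension $n=d-r+1$. The input corresponding to $t=\gamma s_0+\rho\tau e$ is

$$\gamma Us_0+\rho v,\qquad v=\tau u+\sqrt{1-\tau^2}\,\zeta ,$$

and $v$ is uniform on the same sphere.

Apply Lemma B.1, viewing the $b_i$ as functions of $v$. The Funk–Hecke formula [16] gives

$$\mathbb E[a_i(u)b_i(v)]=\sum_jP_j(\tau)\langle\Pi_ja_i,\Pi_jb_i\rangle .$$

Here $P_j$ and the harmonic projections $\Pi_j$ are those of $S^{n-1}$. Using Cauchy–Schwarz and averaging over the conditioning, we obtain

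$$G(\gamma s_0+\rho\tau e)=\sum_jc_jP_j(\tau),\qquad\sum_j|c_j|\le\sqrt N .\tag{5}$$

Laplace's integral formula [16] states that $P_j(\tau)=\mathbb E(\tau+i\sqrt{1-\tau^2}\,Y)^j$, where $Y$ is a coordinate of a uniform point on $S^{n-2}$. Put $\eta=\sqrt{4\ln N/(n-1)}$, which tends to zero. The spherical cap bound gives

$$\Pr[|Y|>\eta]\le2e^{-(n-1)\eta^2/2}=2N^{-2}.$$

For $|z|<1-2\eta$, define

$$H(z)=\sum_jc_j\,\mathbb E\Big[\big(z+i\sqrt{1-z^2}\,Y\big)^j\,\mathbf 1\{|Y|\le\eta\}\Big].$$

The base of the power has modulus less than $1-2\eta+\sqrt2\eta<1$. So $H$ is holomorphic and $|H|\le\sqrt N$. At real arguments it differs from (5) by at most $2N^{-3/2}$, which is at most $1/N$ for large $d$.

**Step 3: every limit is band-limited.** The function

$$h_d(z)=H\big((1-2\eta)\tanh(\gamma z)\big)$$

is holomorphic for $|\mathrm{Im}\,z|<\pi/(4\gamma)$. It is bounded by $\sqrt N$ there and by $1+1/N$ on $\mathbb R$. Hadamard's three-lines theorem gives

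$$|h_d(z)|\le(1+1/N)\,e^{\gamma\Lambda|\mathrm{Im}\,z|}.\tag{6}$$

Cauchy's estimate bounds $|h_d'|$ on $\mathbb R$ by a constant $C_\Omega$ for large $d$.

For bounded $s_0$ and bounded real $t$, the value $g_d(s_0+te)$ is within $1/N$ of $h_d(t_d)$, where

$$t_d=\gamma^{-1}\,\mathrm{artanh}\frac{\gamma t}{\rho(1-2\eta)}=t+o(1).$$

Thus $g_d(s_0+te)=h_d(t)+o(1)$, uniformly over bounded $s_0,t$ and all $e$. In particular, on bounded sets,

$$|g_d(s)-g_d(s')|\le C_\Omega|s-s'|+o(1).$$

Pass to a subsequence attaining $\limsup\mathbb E_U\epsilon^*$. A diagonal argument gives a further subsequence along which $g_d$ converges pointwise to a Lipschitz function $g$ with $|g|\le1$.

By (6) and Montel's theorem, the restriction of $g$ to any line extends to an entire function bounded by $e^{\Omega|\mathrm{Im}\,z|}$. By the Paley–Wiener–Schwartz theorem, each such restriction has spectrum in $[-\Omega,\Omega]$.

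Let $\psi$ be a Schwartz function whose Fourier transform is compactly supported in $\{|\langle\omega,e\rangle|>\Omega\}$. On each line parallel to $e$, its spectrum avoids $[-\Omega,\Omega]$, so $g\psi$ integrates to zero on that line. Fubini's theorem gives $\int g\psi=0$. Since $e$ is arbitrary, $g\in\mathcal B_\Omega$. Dominated convergence now gives

$$\limsup_d\ \mathbb E_U\,\epsilon^*(\phi,\mu_U)\le D_\Omega(\kappa).\tag{7}$$

**Step 4: convergence in probability.** Concatenate $\phi$ with $\phi_{d,N}$. The width is now $2N$, which leaves $\Omega$ unchanged. By part 1, the new threshold is at least $D_\Omega(\kappa)-o(1)$ for every $U$. By (7), its mean is at most $D_\Omega(\kappa)+o(1)$. It therefore converges in probability to $D_\Omega(\kappa)$. It also dominates the threshold of $\phi$, which proves part 2. ∎

### B.5 Proofs of Corollary 4.8 and Formula (2)

We use the Duffin–Schaeffer inequality [13, Chapter 11]: a function $g\in\mathcal B_\Omega$ of one variable satisfies $g'^2+\Omega^2g^2\le\Omega^2$. Applied along lines, it shows that every $g\in\mathcal B_\Omega$ is $\Omega$-Lipschitz. So $\mathcal B_\Omega$ is convex and compact under locally uniform convergence.

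Also $M_\Omega>0$. Indeed, a polynomial separates the supports strictly. Replacing each variable $s_i$ by $\sin(as_i)/a$, for small $a$, makes it bounded and band-limited while preserving the separation.

**Achievability.** Let $g$ attain $M_\Omega$. Use (4) to approximate $g_\delta(U^\top\cdot/\gamma)/M_\Omega$ by a score $f_v$. Since $V_{\phi_{d,N}}$ is finite-dimensional, we can take $|v|\le K_d\|f_v\|_\infty$, where $K_d$ depends only on the extractor.

Choose $\lambda$ with $\lambda K_d^2\to0$. Apply Theorem 3.2(3), and let $d\to\infty$ and then $\delta\to0$. The limiting risk is at most $\epsilon/M_\Omega$.

**Optimality.** By Sion's minimax theorem and compactness, some $\kappa$ on the given supports has $D_\Omega(\kappa)=M_\Omega$. Suppose a sequence of victims has amplification at most $a$. Taking $\epsilon=0$ shows that its clean risk tends to zero uniformly in $U$.

Fix $\epsilon>M_\Omega$. By (7), for large $d$ some $U$ has threshold below $\epsilon$. By Theorem 3.2(1), the attacker can then reverse the clean classifier, producing risk $1-o(1)$. Thus $a\epsilon\ge1$ for every $\epsilon>M_\Omega$, so $a\ge1/M_\Omega$.

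**Formula (2).** The Duffin–Schaeffer inequality makes $\arcsin g$ an $\Omega$-Lipschitz function. Consequently, the operator

$$(\Delta g)(s)=\tfrac12\big(g(s+1/k)-g(s-1/k)\big)$$

maps $\mathcal B_\Omega$ into $\sin(\min\{\Omega/k,\pi/2\})\,\mathcal B_\Omega$. Since $\mathbb E_\kappa[yg(s)]=(\Delta^kg)(0)$, the upper bound follows.

It is attained by $g(s)=\cos(\omega s-k\pi/2)$ with $\omega=\min\{\Omega,k\pi/2\}$. For $k=1$ this function is odd, which also gives the stated value of $M_\Omega$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1

The functions in the space that vanish $Q$-almost everywhere form a finite-dimensional subspace. They therefore vanish outside a common null set. Choose a $Q$-orthonormal basis $b_i$ of a complement. Then $\sum_ia_i(\omega)^2=\|f_\omega\|_{L^2(Q)}^2\le1$. Take expectations and apply Cauchy–Schwarz. ∎

### C.2 Proof of Lemma B.2

By translation, take $t=0$. Put $\sigma=\frac4\pi\,\mathrm{arsinh}\sqrt N$, and fix $|\vartheta|<\pi/2$ and $0<a<\pi/4$. Integrate

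$$\frac{h(z)}{z^2\cos(\sigma z-\vartheta)}$$

around long rectangles with horizontal sides $\mathrm{Im}\,z=\pm a$. Place the vertical sides where $\sigma\,\mathrm{Re}\,z-\vartheta\in\pi\mathbb Z$. The cosine has modulus at least one there, so their contribution tends to zero.

On the horizontal sides, the cosine has modulus at least $\sinh(\sigma a)$. Since $\int dx/(x^2+a^2)=\pi/a$, the sum of all residues has modulus at most $\sqrt N/(a\sinh\sigma a)$. This tends to $4/\pi$ as $a\to\pi/4$.

The residue at zero is

$$\frac{h'(0)\cos\vartheta-\sigma h(0)\sin\vartheta}{\cos^2\vartheta}.$$

The other poles are real, and the moduli of their residues sum to at most

$$\sum_{j\in\mathbb Z}\frac{\sigma}{(\vartheta+(j+\frac12)\pi)^2}=\frac{\sigma}{\cos^2\vartheta}.$$

Therefore

$$|h'(0)\cos\vartheta-\sigma h(0)\sin\vartheta|\le\sigma+\tfrac4\pi\cos^2\vartheta .$$

Choose $(\cos\vartheta,\sin\vartheta)$ proportional to $(q,-p/\sigma)$. Rescaling gives

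$$|ph(0)+qh'(0)|\le\sqrt{p^2+q^2\sigma^2}+\tfrac4\pi q .$$

Finally, $\sigma\le\Lambda+\frac4\pi\ln(1+\sqrt2)$ and $\frac4\pi\big(1+\ln(1+\sqrt2)\big)<2.4$. ∎

### C.3 Proof of Lemma B.3

Project $\Psi$ onto the span $H$ of the $w_i$. If $\dim H\le N$, there is nothing to prove. Otherwise let $K=\mathrm{conv}\{\pm w_i\}$. Its Gaussian width $w(K)$ is at most $B\sqrt{2\ln(2M)}$.

The $M^*$ bound [17, Section 9.4] states that a random subspace $E$ of codimension $N$ satisfies $\mathbb E\,\mathrm{diam}(K\cap E)\le Cw(K)/\sqrt N$. Fix $E$ so that every vector in $K\cap E$ has length at most $\Delta=CB\sqrt{\ln(2M)/N}$.

Give $H$ the norm whose unit ball is $K$. For each $x$, the functional $\langle\cdot,\Psi(x)\rangle$ has norm at most $\Delta$ on $E$. By Hahn–Banach, this restriction extends to $H$ with the same bound. Hence some $z\in E^\perp$ satisfies

$$|\langle w_i,\Psi(x)-z\rangle|\le\Delta\quad\text{for all }i.$$

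Let $\phi(x)$ be the shortest such $z$. This is a bounded measurable map into the $N$-dimensional space $E^\perp$, and $\langle w_i,\phi(\cdot)\rangle\in V_\phi$. ∎

### C.4 Proof of Lemma B.4

Let

$$\Psi(x)=\frac{\sqrt6}{\pi}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{j+1},$$

which has norm at most one on the unit ball. Apply Lemma B.3 to the vectors $u^{\otimes j}$, for $0\le j\le N$ and $u$ in a $1/N$-net of the sphere with at most $(3N)^d$ points. Call the resulting extractor $\phi_{d,N}$.

Moving $u$ to the net changes $\langle u,x\rangle^j$ by at most $j/N$. So for every unit $u$,

$$\mathrm{dist}\big(\langle u,\cdot\rangle^j,\ V_{\phi_{d,N}}\big)\le C(j+1)\sqrt{d\ln N/N}.\tag{8}$$

For $j>N$, the zero function also satisfies this bound.

On the disc $|z|<1+\delta$, we have $|\mathrm{Im}\,\alpha_\delta(z)|<(1+\delta)\pi/4$. Both $\cos(k\alpha_\delta)$ and $\sin(k\alpha_\delta)$ are therefore bounded there by

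$$e^{k(1+\delta)\pi/4}\le N^{(1-\delta^2)/2}.$$

Their Taylor coefficients are real. By Cauchy's estimate, the $j$-th has modulus at most $N^{(1-\delta^2)/2}(1+\delta)^{-j}$. Multiply by (8) and sum over $j$, using $\sum_j(j+1)(1+\delta)^{-j}\le C\delta^{-2}$. ∎
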